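# SHORT PROOFS AND A CORRECTION FOR TWO LEAST SQUARES STOPPING CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Paige and Titley-Peloquin gave two tests for accepting an approximate solution of a linear least squares (LS) problem. We give short, self-contained proofs for both, assuming full column rank, a nonzero right-hand side and positive tolerances. Their Frobenius norm test, which is necessary and sufficient to within a factor of $\sqrt2$, is obtained at full strength, together with the singular value formula needed to evaluate it. Their other test was stated to be asymptotically tight. We replace the limiting argument by a two-sided inequality, which shows that this statement is true for compatible systems and false for every incompatible system. For incompatible systems we also express the Frobenius norm acceptability measure exactly, as a maximum over one scalar parameter.

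**Key words.** Linear least squares, stopping criteria, backward error, orthogonal projectors.

**AMS subject classifications.** 65F10, 65F20, 65G50.

## 1. Introduction.

Let $A\in\mathbb{R}^{m\times n}$ have full column rank and let $0\ne b\in\mathbb{R}^m$. An iterative method such as LSQR [6] produces approximations $x_k$ to the solution $\hat x$ of the linear least squares (LS) problem

$$\min_x\|b-Ax\|_2. \tag{1.1}$$

It is reasonable to stop once $x_k$ solves a problem that cannot be distinguished from (1.1) at the accuracy of the data. Chang, Paige and Titley-Peloquin [1] write this requirement as $\xi_{2,F}\le1$, with $\xi_{2,F}$ defined in (2.2) below. They state two principal results.

The first, [1, Theorems 5.1 & 5.2], says that a scaled norm $\psi_{2,F}$ of the projected residual bounds $\xi_{2,F}$ from above, and that $\xi_{2,F}/\psi_{2,F}\to1$ as $x_k\to\hat x$. The upper bound is correct, but **the limit statement is false whenever $Ax=b$ is incompatible**, so it cannot be proved at its stated strength. In Section 3 we sharpen the upper bound and prove the limit for compatible systems. The limit follows from one triangle inequality, with no appeal to the continuity of projectors.

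The second, [1, Theorem 6.3], determines $\xi_F$ to within a factor of $\sqrt2$ from a backward error $\mu$. We regard this as the main theorem. It becomes a computable test through a formula of Waldén, Karlson and Sun [11], which is quoted in [1] without proof. In Section 4 we prove both the theorem and the formula in full. Here we shorten known arguments and do not claim a new idea. We then remove the factor $\sqrt2$ for incompatible systems.

Section 2 contains the one elementary observation that these sections share. Section 5 gives a small counterexample to the limit statement, and Section 6 compares our proofs with earlier ones.

### 1.1. Notation.

We keep close to the notation of [1]. The vector 2-norm is $\|\cdot\|$, and the subscript $2,F$ means that either the matrix 2-norm or the Frobenius norm is used throughout a statement. The extreme singular values of $A$ are $\sigma_1\ge\sigma_n>0$, and $P_A=AA^\dagger$ is the orthogonal projector onto the range $\mathcal R(A)$. For a vector $v$ we put $v^\dagger=v^T/\|v\|^2$, with $0^\dagger=0$. The residuals $r_k\equiv b-Ax_k$ and $\hat r\equiv b-A\hat x$ are related by the orthogonal decomposition

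$$r_k=\hat r+P_Ar_k .$$

The vector $x_k\in\mathbb{R}^n$ is arbitrary. For fixed tolerances $\alpha,\beta>0$ we write

$$\epsilon_A\equiv\alpha\|A\|_{2,F},\qquad \epsilon_b\equiv\beta\|b\|,\qquad \delta_k\equiv\epsilon_A\|x_k\|+\epsilon_b .$$

Three quantities are compared below. We suppress the arguments $(x_k,\alpha,\beta)$ of the first two.

| Quantity | Defined in | Meaning |
|---|---|---|
| $\xi_{2,F}$ | (2.2) | the measure of acceptability of $x_k$ |
| $\psi_{2,F}$ | (3.1) | the scaled norm of the projected residual |
| $\mu(x_k,\theta)$ | (4.1) | the weighted Frobenius norm backward error |

## 2. Acceptable solutions and feasible perturbations.

Call a pair $(E,f)$ *feasible* if $x_k$ is an LS solution for the data $A+E$ and $b+f$, that is, if

$$(A+E)^T(r_k+f-Ex_k)=0. \tag{2.1}$$

As in [1, §2], $x_k$ is *acceptable* when $\xi_{2,F}\le1$, where

$$\xi_{2,F}\equiv\min\big\{\xi:\ (E,f)\text{ feasible},\ \|E\|_{2,F}\le\xi\epsilon_A,\ \|f\|\le\xi\epsilon_b\big\}. \tag{2.2}$$

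The feasible set is closed and contains $(-A,0)$ and $(0,-r_k)$. Hence the minima in (2.2) and in (4.1) below are attained.

Describing this set by means of a projector is an idea of Waldén, Karlson and Sun [11]; see also Sun [10]. We need only the following form of it.

LEMMA 2.1. *A pair $(E,f)$ is feasible if and only if, for some $q\in\mathbb{R}^m$, the orthogonal projector $Q=qq^\dagger$ satisfies*

$$QE=-QA,\qquad (I-Q)(Ex_k-f)=(I-Q)r_k. \tag{2.3}$$

*Proof.* The equations say that $(A+E)^Tq=0$ and that $r_k+f-Ex_k$ is a multiple of $q$. Together these give (2.1). Conversely, if (2.1) holds, take $q=r_k+f-Ex_k$. □

In particular, take any $Q=qq^\dagger$, and any $w\in\mathbb{R}^n$ and $\tau\in\mathbb{R}$ with $w^Tx_k+\tau=1$. Then

$$E=-QA+(I-Q)r_kw^T,\qquad f=-\tau(I-Q)r_k \tag{2.4}$$

satisfy (2.3), and so form a feasible pair. The two terms of $E$ have orthogonal ranges, which gives

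$$\|E\|_F^2=\|QA\|_F^2+\|w\|^2\|(I-Q)r_k\|^2. \tag{2.5}$$

## 3. The tightness of the upper bound $\psi_{2,F}$.

The first test in [1] accepts $x_k$ when $\psi_{2,F}\le1$, where

$$\psi_{2,F}\equiv\|P_Ar_k\|/\delta_k. \tag{3.1}$$

This quantity refines a bound of Stewart [8, §5]. The next theorem compares it with $\xi_{2,F}$ at every $x_k$.

THEOREM 3.1. *Given full column rank $A$, $b\neq0$, $\alpha,\beta>0$ and any $x_k\in\mathbb{R}^n$,*

$$\sqrt{1+\Big(\frac{\epsilon_A\|\hat r\|}{\sigma_1\delta_k}\Big)^2}\;\xi_{2,F}\ \le\ \psi_{2,F}\ \le\ \Big(1+\frac{\epsilon_A\|r_k\|}{\sigma_n\delta_k}\Big)\xi_{2,F}. \tag{3.2}$$

*Proof.* Write $\xi=\xi_{2,F}$ and $\psi=\psi_{2,F}$. Let $(E,f)$ be optimal in (2.2), with $Q$ as in (2.3). Since $(P_AQ)^T=QAA^\dagger=-QEA^\dagger$,

$$\|P_Ar_k\|\le\|(I-Q)r_k\|+\|P_AQr_k\|\le\|Ex_k-f\|+\frac{\|E\|_2\|r_k\|}{\sigma_n}\le\xi\Big(\delta_k+\frac{\epsilon_A\|r_k\|}{\sigma_n}\Big).$$

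This is the second inequality.

For the first, put $\rho\equiv\epsilon_A\|\hat r\|/(\sigma_1\delta_k)$ and now take $Q=qq^\dagger$ with

$$q=\hat r+\frac{\rho^2}{1+\rho^2}P_Ar_k .$$

Then

$$\|(I-Q)r_k\|\le\|r_k-q\|=\frac{\delta_k\psi}{1+\rho^2},\qquad \|QA\|_F\le\frac{\rho\,\epsilon_A\psi}{1+\rho^2}.$$

The last bound is trivial if $\hat r=0$, because then $Q=0$. Otherwise it follows from $\|QA\|_F=\|A^Tq\|/\|q\|$, together with $A^T\hat r=0$, $\|A^TP_Ar_k\|\le\sigma_1\delta_k\psi$ and $\|q\|\ge\|\hat r\|$.

In (2.4) choose $\tau=\epsilon_b/\delta_k$ and $w^T=(\epsilon_A\|x_k\|/\delta_k)\,x_k^\dagger$, so that $w^Tx_k+\tau=1$ and $\|w\|\le\epsilon_A/\delta_k$. By (2.5), the resulting feasible pair satisfies

$$\|E\|_2\le\|E\|_F\le\frac{\epsilon_A\psi}{\sqrt{1+\rho^2}},\qquad \|f\|\le\frac{\epsilon_b\psi}{1+\rho^2}.$$

Hence $\xi\le\psi/\sqrt{1+\rho^2}$. □

The first inequality contains the bound $\xi_{2,F}\le\psi_{2,F}$ of [1, Theorem 5.1]. We never divided by $\epsilon_b$, so (3.2) also holds for $b=0$, provided $x_k\ne0$. The weights $w$ and $\tau$ are those of Rigal and Gaches [7], which are also used in [1]. The estimate of $P_AQ$ is a familiar device from the perturbation theory of projectors; see [8, 12].

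COROLLARY 3.2. *Given full column rank $A$, $b\ne0$ and $\alpha,\beta>0$,*

$$\lim_{x_k\to\hat x}\frac{\xi_{2,F}}{\psi_{2,F}}=1\quad\Longleftrightarrow\quad b\in\mathcal R(A).$$

*If $b\notin\mathcal R(A)$, the upper limit of the ratio is strictly less than $1$.*

*Proof.* The ratio is defined for all $x_k\ne\hat x$, and $\delta_k$ has a finite positive limit. If $\hat r=0$ then $r_k\to0$, and both factors in (3.2) tend to $1$. If $\hat r\ne0$, the factor on the left tends to a number greater than $1$. □

REMARK 3.1. The argument for [1, Theorem 5.2] passes from $P_{A+E}r_k-P_Ar_k\to0$, with $E$ optimal, to $\|P_{A+E}r_k\|/\|P_Ar_k\|\to1$. Both vectors tend to zero, however, and their difference can be of the same order as $P_Ar_k$.

The work closest to Theorem 3.1 is that of Gratton, Jiránek and Titley-Peloquin [2]. They give sufficient conditions for simple upper bounds of this kind to be good estimates of the backward error $\mu$ in (4.1). It is known that such bounds can greatly overestimate $\mu$; see [2] and [4, §2]. The failure of the limit is also to be expected from Grcar's result [3] that $\mu$ is asymptotic to the Karlson–Waldén estimate [5], in which $A^TA$ is shifted by a multiple of $\|r_k\|^2I$. We are not aware of an earlier explicit correction of [1, Theorem 5.2].

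## 4. Necessary and sufficient conditions for $\xi_F\le1$.

In this section $\epsilon_A=\alpha\|A\|_F$. For $\theta>0$ define

$$\mu(x_k,\theta)\equiv\min\big\{\|[E,\theta f]\|_F:\ (E,f)\text{ feasible}\big\}. \tag{4.1}$$

### 4.1. A condition to within a factor of $\sqrt2$.

We first evaluate $\mu$. The result is due to Waldén, Karlson and Sun [11]. The intermediate expression (4.3) is also known; see Hallman [4, (2)].

LEMMA 4.1. *Given $x_k\in\mathbb{R}^n$ and $\theta>0$, let $\zeta\equiv(\|x_k\|^2+\theta^{-2})^{1/2}$ and $\omega\equiv\|r_k\|/\zeta$. Then*

$$\mu(x_k,\theta)=\min\Big\{\omega,\ \sigma_{\min}\big([A,\ \omega(I-r_kr_k^\dagger)]\big)\Big\}. \tag{4.2}$$

*Proof.* Let $(E,f)$ be feasible, with $Q$ as in (2.3). The matrix $\Delta=[E,\theta f]$ maps the vector $[x_k^T,-\theta^{-1}]^T$, whose norm is $\zeta$, to $Ex_k-f$. Therefore

$$\|\Delta\|_F^2=\|Q\Delta\|_F^2+\|(I-Q)\Delta\|_F^2\ \ge\ \|QA\|_F^2+\|(I-Q)r_k\|^2/\zeta^2\equiv\phi(Q).$$

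For any $Q=qq^\dagger$, the pair (2.4) with $w=x_k/\zeta^2$ and $\tau=(\theta\zeta)^{-2}$ attains equality, by (2.5) and $\|w\|^2+\theta^2\tau^2=\zeta^{-2}$. Thus

$$\mu(x_k,\theta)^2=\min_q\phi(qq^\dagger). \tag{4.3}$$

Now $\phi(0)=\omega^2$. For a unit vector $q$,

$$\|(I-qq^T)r_k\|^2=\|r_k\|^2-(q^Tr_k)^2=\|r_k\|^2\|(I-r_kr_k^\dagger)q\|^2,$$

so $\phi(qq^T)=\|[A,\ \omega(I-r_kr_k^\dagger)]^Tq\|^2$. Minimizing over $q$ gives (4.2). □

The following is [1, Theorem 6.3], with $x_k=0$ also allowed. Its proof uses only the definitions.

THEOREM 4.2. *Given full column rank $A$, $b\ne0$, $\alpha,\beta>0$ and any $x_k\in\mathbb{R}^n$, let $\hat\theta\equiv\alpha\|A\|_F/(\beta\|b\|)$. Then*

$$\xi_F\le\frac{\mu(x_k,\hat\theta)}{\alpha\|A\|_F}\le\sqrt2\,\xi_F. \tag{4.4}$$

*Proof.* Put $y(E,f)\equiv[\,\|E\|_F/\epsilon_A,\ \|f\|/\epsilon_b\,]^T\in\mathbb{R}^2$. The three terms of (4.4) are the minima over the feasible pairs of the three terms of $\|y\|_\infty\le\|y\|\le\sqrt2\|y\|_\infty$. □

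Thus $x_k$ is acceptable if the value (4.2) at $\theta=\hat\theta$ is at most $\alpha\|A\|_F$. It is not acceptable if this value exceeds $\sqrt2\,\alpha\|A\|_F$.

### 4.2. An exact condition for incompatible systems.

In the case where the limit in Corollary 3.2 fails, we can recover $\xi_F$ exactly by letting $\theta$ vary. None of the preceding proofs depends on this result.

THEOREM 4.3. *Given full column rank $A$, $b\notin\mathcal R(A)$, $\alpha,\beta>0$ and any $x_k\in\mathbb{R}^n$,*

$$\xi_F=\max_{\theta>0}\frac{\mu(x_k,\theta)}{\sqrt{\alpha^2\|A\|_F^2+\theta^2\beta^2\|b\|^2}}. \tag{4.5}$$

*Proof.* Inserting an optimal pair for (2.2) into (4.1) shows that no quotient in (4.5) exceeds $\xi_F$. We may therefore assume $\xi_F>0$, and must find a $\theta$ at which the quotient is at least $\xi_F$.

For a unit vector $q$ we have $\phi(qq^T)=\omega^2+q^TM_\theta q$, where $M_\theta\equiv AA^T-r_kr_k^T/\zeta^2$. The smallest eigenvalue of $M_\theta$ is negative, since $\hat r^TM_\theta\hat r=-\|\hat r\|^4/\zeta^2$. It is simple, since $q^TM_\theta q\ge0$ on the hyperplane orthogonal to $r_k$. Its spectral projector therefore minimizes $\phi$ and depends continuously on $\theta$. Hence the optimal pair $(E_\theta,f_\theta)$ built from this projector in the proof of Lemma 4.1 is continuous in $\theta$.

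The feasible pairs $(0,-r_k)$ and $(-A,0)$ give $\mu(x_k,\theta)\le\min\{\theta\|r_k\|,\|A\|_F\}$. So the first entry of $y(E_\theta,f_\theta)$ tends to zero as $\theta\to0$, and the second tends to zero as $\theta\to\infty$. The larger entry is always at least $\xi_F>0$. By the intermediate value theorem, the two entries have a common value $\eta\ge\xi_F$ at some $\theta$. There $\mu(x_k,\theta)=\eta\,(\epsilon_A^2+\theta^2\epsilon_b^2)^{1/2}$, as required. □

At this $\theta$ we must have $\eta=\xi_F$, so one pair is optimal in both (2.2) and (4.1). For incompatible systems this is an LS counterpart of [1, Lemma 6.2], although it does not give $\theta$ in closed form.

## 5. An illustration.

The following counterexample to [1, Theorem 5.2] can be checked without any of the results above. Let $\alpha=\beta$, $0<\sigma<1/3$ and $0<|\lambda|\le1$, and take

$$A=\begin{bmatrix}1&0\\0&\sigma\\0&0\end{bmatrix},\quad b=\begin{bmatrix}1\\0\\1\end{bmatrix},\quad \hat x=\begin{bmatrix}1\\0\end{bmatrix},\quad x_k=\begin{bmatrix}1\\\lambda\end{bmatrix},\quad r_k=\begin{bmatrix}0\\-\sigma\lambda\\1\end{bmatrix}.$$

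Here $\psi_{2,F}=\sigma|\lambda|/\delta_k$. Stewart's pair $E=-r_kr_k^\dagger A$, $f=0$ from [9, §3] satisfies (2.1), and

$$\|E\|_{2,F}=\|A^Tr_k\|/\|r_k\|\le\sigma^2|\lambda|.$$

Consequently

$$\frac{\xi_{2,F}}{\psi_{2,F}}\le\frac{\sigma\delta_k}{\epsilon_A}=\sigma\Big(\|x_k\|+\frac{\|b\|}{\|A\|_{2,F}}\Big)\le2\sqrt2\,\sigma<1,$$

however small $|\lambda|$ is. Since $\sigma$ can be arbitrarily small, no positive constant independent of the data bounds the limiting ratio from below.

## 6. Discussion and conclusions.

The proof of (4.4) in [1] selects an optimal pair for each of the two minimization problems and tests it in the other. Viewing both problems as minimizing a norm over the same subset of the plane reduces this to one line, although the underlying inequality is the same. The real work behind the test is the formula (4.2). We obtained it from Lemma 2.1 and Pythagoras' theorem, treating $E$ and $f$ together and reaching the singular value without an intermediate eigenvalue problem.

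For the projected residual test, both the argument and the conclusion change. A single estimate replaces the limiting argument and the perturbation theory cited for it, and gives information at every iterate. The test $\psi_{2,F}\le1$ always remains sufficient. By (3.2) it is close to necessary whenever $\epsilon_A\|r_k\|\ll\sigma_n\delta_k$. For example, if $\|r_k\|\le\|b\|$, as holds for LSQR started from zero in exact arithmetic, then

$$\xi_{2,F}\le\psi_{2,F}\le\Big(1+\frac{\alpha}{\beta}\,\frac{\|A\|_{2,F}}{\sigma_n}\Big)\xi_{2,F}.$$

So the test is nearly optimal when $\beta/\alpha$ is large compared with $\|A\|_{2,F}/\sigma_n$. Closeness of $x_k$ to $\hat x$ does not by itself make it so.
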